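# Worst-Case Value-at-Risk of Long-Short Option Portfolios in Factor Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

If only the means and covariances of the underliers are known, the worst-case Value-at-Risk (VaR) of an option portfolio is tractable when all options are held long, or when their payoffs are replaced by quadratics. We treat long and short positions with exact payoffs. We assume that each derivative is a Lipschitz function of one underlier, and that the covariance matrix is diagonal plus rank $r$. No independence is assumed. Errors are additive and are measured in units of $\Lambda$, a bound on the gross exposure divided by the square root of the risk level.

We prove that the worst-case VaR is within $48h^{4/(3r+9)}\Lambda$ of a reduced model in which the residual risks are optimized one underlier at a time. Here $h$ measures the concentration of these risks. For $r\ge2$, the exponent cannot be raised above $4/(3r+3)$. For piecewise linear payoffs and fixed $r$, we obtain a polynomial-time scheme with error $\delta\Lambda$ for every fixed $\delta>0$. It evaluates the worst-case VaR and also minimizes it globally over a polytope of portfolios, although this problem is non-convex. Unless P = NP, there is no fully polynomial scheme even for $r=1$, and no polynomial scheme if $r$ is unrestricted.

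**Key words.** Value-at-Risk, Derivatives, Distributionally Robust Optimization, Factor Models, Approximation Schemes

## 1 Introduction

An investor who trusts only the first two moments of the asset returns can assess a portfolio by its largest VaR among all distributions with these moments. El Ghaoui *et al.* [7] computed this quantity for linear portfolios. Zymler, Kuhn and Rustem [17] extended it to derivatives by keeping the moment information on the underliers and treating the derivative returns as known functions. They found two tractable cases. Long positions in European options give a concave loss and a second-order cone program. A delta-gamma approximation gives a quadratic loss and a semidefinite program. In both cases the worst-case VaR equals the worst-case Conditional VaR and is convex in the portfolio weights [16, 17].

Neither case covers the exact payoff of a book that both buys and writes options. Zymler *et al.* exclude short sales from their polyhedral model for the sake of tractability. Two obstacles arise when this restriction is dropped.

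- Evaluation becomes combinatorial. Even for a book of short options, the semidefinite formulation of the Chebyshev bound [15] needs one matrix inequality for every exercise pattern. Closely related worst-case expectation problems are NP-hard [3, 9].
- The worst-case VaR is no longer convex in the weights. A method for evaluating it therefore does not yield a method for minimizing it.

In this paper we overcome both obstacles, to any fixed accuracy, when the covariance matrix has a fixed number of factors and a diagonal residual. This is a standard form of covariance matrix in portfolio management. The assumption concerns second moments only. The residuals are uncorrelated, but they may depend on each other and on the factors in any other way.

This distinguishes our setting from large-portfolio theory in the style of Gordy [8], which assumes conditional independence given the factors. It also differs from the bounds of Bernard *et al.* [2], which require the joint law of each risk with the factor. Li *et al.* [11] solve a multi-product moment problem driven by one common shock without residuals. Padmanabhan *et al.* [13] obtain tractability by leaving most covariances unspecified. Principal component approximations [4, 5] discard the directions of small variance. For options this can lose all of the risk, even in an arbitrarily large portfolio (Example 3.1). To our knowledge, no approximation scheme was known for evaluating or minimizing the worst-case VaR of long-short option books in a factor market.

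Our main observation is that conditional independence can be imposed on the worst case at little cost, provided that the conditional variances remain adversarial. The argument conditions on a small amount of information and then resamples, in the spirit of correlation rounding [1]. We also treat large and small positions separately, as is done in approximation schemes for the stochastic knapsack problem [6].

Our contributions are the following.

1. We introduce the *Worst-Case Factor VaR* (WFVaR). It keeps the joint law of the factors and of a chosen set of underliers, and it treats all other underliers separately. For Lipschitz payoffs on single underliers we bound its distance from the worst-case VaR, with constants that do not depend on the number of underliers. The exponent in the bound is $4/(3r+O(1))$, and this is optimal.
2. For piecewise linear payoffs and a fixed number of factors, we give an additive polynomial-time approximation scheme for evaluating and globally minimizing the worst-case VaR. It uses only linear programs and needs no sign or diversification constraints.
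3. We show that, unless P = NP, the scheme cannot be made fully polynomial and the restriction on the number of factors cannot be dropped.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $a^+=\max\{a,0\}$. The Euclidean norm is $|\cdot|$, and $X\preccurlyeq Y$ means that $Y-X$ is positive semidefinite. The $i$th row of a matrix $F$ is $F_i$. Relations between random variables hold almost surely.

## 2 Worst-Case VaR of Long-Short Portfolios

Consider $n$ underliers whose return vector $\xi$ has a known mean and the covariance matrix

$$\Sigma=FF^T+\operatorname{diag}(s)^2,\qquad F\in\mathbb R^{n\times r},\quad s\in\mathbb R^n_+ .$$

After shifting the payoff functions we may assume that the mean is zero. Let $\mathcal P$ be the set of all distributions on $\mathbb R^n$ with these moments, and let $\sigma_i^2=\Sigma_{ii}$.

Every instrument is written on a single underlier. The portfolio loss therefore has the form

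$$L(\xi)=\sum_{i=1}^n f_i(\xi_i),$$

and we assume that $f_i$ is $\ell_i$-Lipschitz. This covers arbitrary long and short positions in cash, underliers, calls and puts. Throughout we fix $\epsilon\in(0,1/2)$ and study

$$\mathrm{WVaR}_\epsilon(L)=\inf\Big\{\gamma:\ \sup_{\mathbb P\in\mathcal P}\mathbb P\{L(\xi)\ge\gamma\}\le\epsilon\Big\}.$$

For long European options that expire at the horizon, this is the Worst-Case Polyhedral VaR of [17].

Let $G>0$ be any bound on the gross exposure, and define

$$\Lambda=G/\sqrt\epsilon,\qquad\text{where}\quad G\ge\sum_{i=1}^n\ell_i\sigma_i .$$

The worst-case VaR lies between $L(0)$ and $L(0)+\Lambda$ (Lemma A.1 and Proposition 3.1), so $\Lambda$ is the natural unit for errors.

**Example 2.1** *Let $n=1$ and $\Sigma=1$, and choose $k>0$ with $1/\epsilon-1<k^2<1/\epsilon$. By the one-sided Chebyshev inequality, the losses $(\xi-k)^+$ and $(-\xi-k)^+$ of a short call and a short put each have worst-case VaR zero. Their sum has worst-case VaR $1/\sqrt\epsilon-k>0$. Thus convexity fails as soon as options are written.*

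It is convenient to use factor coordinates $x=(z,e)\in\mathbb R^r\times\mathbb R^n$. We set

$$\xi_i(x)=F_iz+s_ie_i,\qquad L(x)=\sum_i f_i(\xi_i(x)),\qquad \|x\|_L=\sum_i\ell_i|\xi_i(x)| .$$

Then $|L(x)-L(x')|\le\|x-x'\|_L$.

## 3 Worst-Case Factor VaR

### 3.1 Worst-Case Factor VaR Model

Fix a set $B\subseteq[n]$ of underliers that are to be modelled jointly with the factors. A *$B$-model* is a random vector $x=(z,e)$ together with a $\sigma$-algebra $\mathcal G$, on some probability space, such that:

- the *core* $u=(z,(e_i)_{i\in B})$ is $\mathcal G$-measurable, $\mathbb Eu=0$ and $\mathbb E\,uu^T\preccurlyeq I$;
- for every $i\notin B$ we have $\mathbb E[e_i\mid\mathcal G]=0$ and $\mathbb Ee_i^2\le1$.

We define

$$\mathrm{WFVaR}^B_\epsilon(L)=\sup\big\{\gamma:\ \mathbb P\{\mathbb E[L(x)\mid\mathcal G]\ge\gamma\}\ge\epsilon\ \text{ for some $B$-model}\big\}.$$

The residuals outside $B$ enter only through their individual conditional laws. Their variances are bounded only on average, so they may all become large on the same tail event. The choice $B=[n]$ recovers the original problem.

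**Proposition 3.1** *We have $\mathrm{WFVaR}^{[n]}_\epsilon(L)=\mathrm{WVaR}_\epsilon(L)$.*

**Proof:** See Appendix B.

### 3.2 Accuracy of the Model

The concentration of the residual exposures outside $B$ is measured by

$$h_B=\frac1G\Big(\sum_{i\notin B}\ell_i^2s_i^2\Big)^{1/2}\in[0,1].$$

**Theorem 3.1** *For every market and loss as in Section 2, and every $B\subseteq[n]$,*

$$-5\,h_B^{2/3}\Lambda\ \le\ \mathrm{WVaR}_\epsilon(L)-\mathrm{WFVaR}^B_\epsilon(L)\ \le\ 48\,h_B^{4/(3r+9)}\Lambda .$$

**Proof:** See Appendix B.

The left inequality is a law of large numbers. The right inequality rests on the fact that uncorrelated residuals cannot have a large conditional mean vector on any event of appreciable probability. Its exponent depends on $r$ but not on $|B|$.

Since $\sum_i\ell_is_i\le G$, for every $K\ge1$ we have

$$\ell_is_i\le G/K\ \text{ for all } i\notin B\quad\Longrightarrow\quad h_B\le K^{-1/2}. \tag{1}$$

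This has two consequences. First, suppose that every residual exposure $\ell_is_i$ is $O(G/n)$. Then $\mathrm{WFVaR}^\emptyset_\epsilon$ has error $o(\Lambda)$ as $n\to\infty$, provided that $r=o(\log n)$. Second, in an arbitrary portfolio fewer than $K$ residual exposures exceed $G/K$. Placing these in $B$ gives an error of at most $48K^{-2/(3r+9)}\Lambda$, whatever the value of $n$.

The exponent in Theorem 3.1 is optimal up to a shift of $r$ by two.

**Theorem 3.2** *Let $r\ge2$ and $\epsilon=1/4$. There are $c_r>0$ and instances with Lipschitz payoffs and arbitrarily small $h_\emptyset>0$ such that*

$$\mathrm{WVaR}_\epsilon(L)-\mathrm{WFVaR}^\emptyset_\epsilon(L)\ge c_r\,h_\emptyset^{4/(3r+3)}\Lambda .$$

**Proof:** See Appendix B.

**Example 3.1 (Uncorrelated Underliers)** *For $r=0$ we have*

$$\mathrm{WFVaR}^\emptyset_\epsilon(L)=\sum_{i=1}^n\sup\big\{\mathbb Ef_i(\zeta):\ \mathbb E\zeta=0,\ \mathbb E\zeta^2\le s_i^2/\epsilon\big\}.$$

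*The inequality "$\le$" follows by conditioning on the tail event. The converse follows by using these laws on an event of probability $\epsilon$ and setting $e=0$ elsewhere. Each term is a univariate moment bound as in Lo [12], with the variance inflated by $1/\epsilon$. For $n$ equally weighted short at-the-money straddles with $s_i=\sigma$, the value is $\sigma/\sqrt\epsilon$ for every $n$. The residual risk of short options therefore does not diversify away in the worst case.*

**Example 3.2 (Dispersion Trade)** *Let $r=1$, with an index $\xi_0=\beta z$ and stocks $\xi_i=\beta z+\varsigma e_i$. Apart from premia, a short index straddle hedged by long stock straddles has the loss $L=|\xi_0|-\frac1n\sum_{i=1}^n|\xi_i|$. Jensen's inequality gives $\mathrm{WFVaR}^\emptyset_\epsilon(L)=0$. The triangle and Cauchy–Schwarz inequalities give $\mathrm{WFVaR}^\emptyset_\epsilon(-L)=\varsigma/\sqrt\epsilon$, attained at $z=0$. By Theorem 3.1, the exact worst-case VaRs of the two trades converge to these values as $n\to\infty$.*

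**Remark 3.1 (Approximate Factor Structure)** *Let $\Sigma=CC^T$ and $\Sigma'=C'C'^T$, where $C$ and $C'$ have the same size, and let $G$ bound both gross exposures. If $\sum_i\ell_i|C_i-C_i'|\le hG$ with $h\in(0,1]$, the two worst-case VaRs differ by at most $5h^{2/3}\Lambda$. To see this, use $C$ and $C'$ as factor matrices with $s=0$, and apply Proposition 3.1 and Lemma A.1(iii) with a common factor vector. Our results thus apply, with this additional error, to covariance matrices that are close to a factor model.*

## 4 Worst-Case VaR Optimization

We now assume that there are $m$ instruments with explicitly given piecewise linear returns. The admissible portfolios form a nonempty polytope $\mathcal W\subset\mathbb R^m$. The loss $L^w=\sum_if_i^w$ of portfolio $w$ is linear in $w$. Let $\ell_i(w)$ be the largest absolute slope of $f_i^w$, which is a maximum of polynomially many linear functions of $w$. We are given a bound $G$ with $\sum_i\ell_i(w)\sigma_i\le G$ on $\mathcal W$, such as a leverage limit. All data, including $F$, $s$, $\epsilon$ and $G$, are rational.

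### 4.1 Linear Programming Formulation of WFVaR

Fix $B$ and an integer $t\ge75$. Set $b=1/t$ and $k=r+|B|$, and choose a rational $\kappa\in[1/\sqrt\epsilon,2/\sqrt\epsilon]$. Define

$$\Delta=\frac{b\kappa}{k+1},\qquad R=\frac{(k+1)\kappa}{b^2},\qquad \mathcal Z=\Delta\mathbb Z\cap[-2R,2R],\qquad\mathcal U=\mathcal Z^k .$$

Note that $\pm2R\in\mathcal Z$.

We describe the tail event by the masses $p_u$ of the core values $u\in\mathcal U$, and by the joint masses $q_{iuv}$ of the core value $u$ and the residual value $e_i=v\in\mathcal Z$ for $i\notin B$. Let $\mathcal Q_B$ be the polytope of all $(p,q)\ge0$ satisfying

$$\begin{aligned}
&\sum_up_u=(1-3b)\epsilon,\\
&\sum_up_u\big(a^T(u,1)\big)^2\le|a|^2&&\forall a\in\mathbb Z^{k+1}:\ \|a\|_\infty\le(k+1)t,\\
&\sum_vq_{iuv}=p_u,\qquad\sum_vv\,q_{iuv}=0&&\forall i\notin B,\ u\in\mathcal U,\\
&\sum_{u,v}v^2q_{iuv}\le1&&\forall i\notin B .
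\end{aligned}\tag{2}$$

It contains the point that puts all mass at zero. For $u=(z,(e_i)_{i\in B})$, the shortfall of the loss below a level $\gamma$ is

$$A_u=\gamma p_u-p_u\sum_{i\in B}f^w_i(F_iz+s_ie_i)-\sum_{i\notin B}\sum_vq_{iuv}f_i^w(F_iz+s_iv).$$

This expression is linear in $(p,q)$ for fixed $(w,\gamma)$, and conversely. Put $\eta=\epsilon b^2\kappa G$.

**Theorem 4.1** *For all $w\in\mathcal W$ and $\gamma\in\mathbb R$ the following hold.*

*(i) If $\gamma<\mathrm{WFVaR}^B_\epsilon(L^w)-4b\Lambda$, then some $(p,q)\in\mathcal Q_B$ has $A_u\le0$ for all $u$.*

*(ii) If some $(p,q)\in\mathcal Q_B$ has $\sum_uA_u^+\le\eta$, then $\gamma\le\mathrm{WFVaR}^B_\epsilon(L^w)+74b\Lambda$.*

**Proof:** See Appendix B.

### 4.2 Global Minimization via Robust Linear Programs

For a given accuracy $\delta\in(0,1)$, set

$$t=\lceil160/\delta\rceil,\qquad K=\lceil106/\delta\rceil^{2r+5},\qquad\mathcal W_B=\{w\in\mathcal W:\ \ell_i(w)s_i\le G/K\ \ \forall i\notin B\}.$$

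For every $B$ with $|B|\le K$, and every $\tau\in[0,1]^{\mathcal U}$ whose entries are multiples of $b^2/8$, consider the problem

$$\begin{array}{ll}\underset{w,\gamma}{\text{minimize}}&\gamma\\ \text{subject to}&\sum_u\tau_uA_u\ge\eta/2\qquad\forall(p,q)\in\mathcal Q_B\\ &w\in\mathcal W_B .\end{array}\tag{3}$$

This is a robust linear program with a polyhedral uncertainty set. By duality it is an ordinary linear program. All of the non-convexity is contained in the choice of $B$ and $\tau$, and the dimension of $\tau$ is bounded independently of $n$ and $m$.

**Theorem 4.2** *Under the assumptions of this section, let $N$ denote the input size.*

*(i) For a given $w\in\mathcal W$, the value $\mathrm{WVaR}_\epsilon(L^w)$ can be computed to within $\delta\Lambda$ in time $2^{(2/\delta)^{O(r+1)}}N^{O(1)}$.*

*(ii) Let $\hat w$ be an optimal portfolio for the problem (3) with the smallest optimal value. Then*

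$$\mathrm{WVaR}_\epsilon(L^{\hat w})\le\inf_{w\in\mathcal W}\mathrm{WVaR}_\epsilon(L^w)+\delta\Lambda .$$

*It can be computed in time $c(r,\delta)(n+1)^KN^{O(1)}$, where $c(r,\delta)$ depends only on $r$ and $\delta$.*

*If $\mathcal W=\mathcal W_\emptyset$, the time in (i) drops to $((r+2)/\delta)^{O(r+1)}N^{O(1)}$, and the factor $(n+1)^K$ in (ii) disappears.*

**Proof:** See Appendix B.

## 5 Limits of Tractability

The running times in Theorem 4.2 are polynomial for fixed $r$ and $\delta$, but grow quickly with $r$ and $1/\delta$. Neither dependence can be made polynomial.

**Theorem 5.1** *Fix a rational $\epsilon\in(0,1/2)$, and consider the problem of computing $\mathrm{WVaR}_\epsilon(L)$ to within $\delta\Lambda$ for piecewise linear $f_i$. Unless P = NP, the following hold.*

*(i) No algorithm runs in time polynomial in the input size and $1/\delta$, even for $r=1$.*

*(ii) If $r$ is part of the input, no algorithm runs in polynomial time for $\delta=1/100$, even for $s=0$.*

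**Proof:** See Appendix B.

Every continuous piecewise linear function with finitely many pieces is the payoff of a position in cash, the underlier and calls. Both statements therefore concern plain vanilla portfolios.

## 6 Conclusions

In a factor market, the worst-case VaR of a book of single-name derivatives is determined, up to a controlled error, by the factors, a bounded number of large positions, and one conditional law for each remaining underlier. For piecewise linear payoffs and a fixed number of factors, this allows the short-sales restriction of [17] to be removed without a delta-gamma approximation. The price is an additive error, and some error is unavoidable in polynomial time unless P = NP.

Our constants are large, and we make no claim about the practical speed of the enumeration in Section 4.2. The exact exponent between $4/(3r+9)$ and $4/(3r+3)$ remains open.

## A Stability with Respect to the Risk Level

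In the appendices we write $V^B_\epsilon$ for $\mathrm{WFVaR}^B_\epsilon(L)$. The VaR of a single distribution can jump when the risk level changes. The next lemma shows that $V^B_\epsilon$ cannot. It allows us to discard exceptional events at a proportional cost.

**Lemma A.1** *Let $B\subseteq[n]$.*

*(i) Every $B$-model satisfies $\mathbb E\|x\|_L^2\le G^2$. Moreover, $L(0)\le V^B_\epsilon\le L(0)+\Lambda$.*

*(ii) For $p\in[0,1/2]$ we have $V^B_\epsilon\ge V^B_{(1-p)\epsilon}-12p\Lambda$.*

*(iii) Let $h\in(0,1]$. Suppose that a $B$-model and a random variable $Y$ satisfy $\mathbb P\{Y\ge\gamma\}\ge\epsilon$ and $\mathbb E(Y-\mathbb E[L(x)\mid\mathcal G])^2\le h^2G^2$. Then $V^B_\epsilon\ge\gamma-5h^{2/3}\Lambda$.*

**Proof:** (i) We have $\mathbb E\xi_i(x)^2\le\sigma_i^2$. For $i\in B$ this follows from the constraint on the core. For $i\notin B$ it follows because $z$ and $e_i$ are uncorrelated. Minkowski's inequality gives the first claim. The model $x=0$ gives $V^B_\epsilon\ge L(0)$. The upper bound follows from $\mathbb E[L(x)\mid\mathcal G]\le L(0)+\mathbb E[\|x\|_L\mid\mathcal G]$ and Chebyshev's inequality.

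(ii) Let $\gamma<V^B_{(1-p)\epsilon}$. Choose a $B$-model and an event $T\in\mathcal G$ of probability exactly $(1-p)\epsilon$ on which $\mathbb E[L(x)\mid\mathcal G]\ge\gamma$. Exact probabilities can be arranged by adjoining an independent uniform variable to $\mathcal G$.

By (i), the event $\{\mathbb E[\|x\|_L\mid\mathcal G]>2\Lambda\}$ has probability at most $\epsilon/4$. Hence $T$ contains an event $T_0\in\mathcal G$ of probability $\epsilon/4$ on which $\mathbb E[\|x\|_L\mid\mathcal G]\le2\Lambda$.

Let $\bar x=\mathbb E[x\mid T^c]$. Its residual coordinates outside $B$ vanish, and $\|\bar x\|_L\le G/\sqrt{1-\epsilon}\le\Lambda$. Put $\theta=p\epsilon/(\epsilon/4+p\epsilon)\le4p$.

Now modify the model as follows, keeping the conditional laws on $T_0$, $T\setminus T_0$ and $T^c$:

- move probability $p\epsilon$ from $T^c$ to $T_0$;
- on $T_0$, replace $x$ by $x'=(1-\theta)x+\theta\bar x$.

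For every convex quadratic function $\varphi$ we have

$$(\epsilon/4+p\epsilon)\,\mathbb E[\varphi(x')\mid T_0]\le(\epsilon/4)\,\mathbb E[\varphi(x)\mid T_0]+p\epsilon\,\mathbb E[\varphi(x)\mid T^c],$$

with equality if $\varphi$ is affine. The mean is therefore preserved and the second-moment matrix does not increase. The conditional means of the residuals outside $B$ remain zero. Thus we obtain a $B$-model.

In this model $T$ has probability $\epsilon$. On $T_0$, the conditional expected loss has dropped by at most $\theta(2\Lambda+\Lambda)\le12p\Lambda$. This proves (ii).

(iii) By Chebyshev's inequality, $Y$ exceeds $\mathbb E[L(x)\mid\mathcal G]$ by more than $3h^{2/3}\Lambda$ with probability at most $p\epsilon$, where $p=h^{2/3}/9$. Hence $V^B_{(1-p)\epsilon}\ge\gamma-3h^{2/3}\Lambda$, and (ii) completes the proof. ∎

## B Proofs

**Proof of Proposition 3.1** In an $[n]$-model we have $\mathbb E[L(x)\mid\mathcal G]=L(x)$. Put $C=[F,\ \operatorname{diag}(s)]$, so that $\Sigma=CC^T$.

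If $\gamma<\mathrm{WVaR}_\epsilon(L)$, then some $\mathbb P\in\mathcal P$ has $\mathbb P\{L(\xi)\ge\gamma\}>\epsilon$. Let $x=C^\dagger\xi$, where $C^\dagger$ is the pseudoinverse. Since $\xi$ lies in the range of $C$, we have $Cx=\xi$. Moreover, $\mathbb Ex=0$ and $\mathbb Exx^T=C^\dagger C\preccurlyeq I$. Hence $V^{[n]}_\epsilon\ge\gamma$.

Conversely, let $\epsilon<\epsilon'<1/2$ and $\gamma<V^{[n]}_{\epsilon'}$, and take a corresponding model. Mix it, with a small weight $\theta>0$, with the centered Gaussian law of covariance $(I-(1-\theta)\mathbb Exx^T)/\theta$. The mixture has covariance $I$, and its image under $C$ belongs to $\mathcal P$. It gives $\{L\ge\gamma\}$ probability at least $(1-\theta)\epsilon'>\epsilon$. Hence $\mathrm{WVaR}_\epsilon(L)\ge V^{[n]}_{\epsilon'}$. Let $\epsilon'\downarrow\epsilon$ and apply Lemma A.1(ii) at level $\epsilon'$. ∎

**Proof of Theorem 3.1** It suffices to prove the inequalities with $h_B$ replaced by any $h\in(0,1]$ with $h\ge h_B$. By Proposition 3.1 we must compare $V^{[n]}_\epsilon$ with $V^B_\epsilon$.

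*Left inequality.* Let $\gamma<V^B_\epsilon$ and take a corresponding $B$-model. Redraw the residuals outside $B$ from their conditional laws, independently given $\mathcal G$. This does not change $Y=\mathbb E[L(x)\mid\mathcal G]$. These residuals are now uncorrelated with each other and with the core. Hence $x$, with the full $\sigma$-algebra, is an $[n]$-model. Furthermore,

$$\mathbb E(L(x)-Y)^2=\sum_{i\notin B}\mathbb E\operatorname{Var}\big(f_i(\xi_i(x))\mid\mathcal G\big)\le\sum_{i\notin B}\ell_i^2s_i^2\le h^2G^2 .$$

Lemma A.1(iii) gives $V^{[n]}_\epsilon\ge\gamma-5h^{2/3}\Lambda$.

*Right inequality.* Set $b=3h^{4/(3r+9)}$. We must show that $V^B_\epsilon\ge V^{[n]}_\epsilon-16b\Lambda$. By Lemma A.1(i) we may assume that $b<1/16$. Let $\gamma<V^{[n]}_\epsilon$, and take an $[n]$-model with $\mathbb P\{L(x)\ge\gamma\}\ge\epsilon$.

We first partition the outcomes. Define the random variable $Y$ and the seminorm $\nu$ on $\mathbb R^{r+1}$ by

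$$Y=\sum_{i\notin B}\big(f_i(\xi_i(x))-f_i(0)\big),\qquad\nu(z,y)=\sum_{i\notin B}\ell_i|F_iz|+|y| .$$

Minkowski's inequality gives $\mathbb E\,\nu(z,Y)^2\le4G^2$. Thus $(z,Y)$ lies outside the $\nu$-ball of radius $2\Lambda/\sqrt b$ with probability at most $\epsilon b$.

By the standard volume bound, applied modulo the kernel of $\nu$, this ball can be partitioned into

$$M\le(1+4b^{-3/2})^{r+1}\le(5b^{-3/2})^{r+1}$$

Borel cells of $\nu$-diameter at most $2b\Lambda$. Treat the complement of the ball as one further cell. Let $\omega$ be the cell containing $(z,Y)$, and let $\pi(\omega)$ be its probability.

Call a cell *good* if it lies in the ball and has probability at least $\epsilon h^2/b^2$. Since $h^2=(b/3)^{(3r+9)/2}$, we have

$$\frac{Mh^2}{b^2}\le\frac{5^{r+1}}{27^{(r+3)/2}}\,b\le\frac b{27}.$$

Hence $\omega$ is good except on an event of probability at most $p\epsilon$, where $p=28b/27$.

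Let $\bar e=\mathbb E[e\mid\omega]$. For every unit vector $a$ and every cell $c$ of positive probability, $(a^T\mathbb E[e\mid\omega=c])^2\le\mathbb E(a^Te)^2/\pi(c)\le1/\pi(c)$. Therefore $|\bar e|^2\le1/\pi(\omega)$. On good cells, the Cauchy–Schwarz inequality yields

$$\sum_{i\notin B}\ell_is_i|\bar e_i|\le hG\,|\bar e|\le b\Lambda .\tag{4}$$

Next we resample. Draw $x^*=(z^*,e^*)$ from the conditional law of $x$ given $\omega$, independently of $x$ given $\omega$, and let $Y^*$ be the corresponding value of $Y$. Define $x'$ by keeping the core of $x$ and setting

$$e_i'=e_i^*-\bar e_i\qquad(i\notin B).$$

With $\mathcal G=\sigma(x)$ we have $\mathbb E[e_i'\mid\mathcal G]=0$ and $\mathbb E(e_i')^2\le1$. Thus $(x',\mathcal G)$ is a $B$-model.

For $i\in B$ we have $\xi_i(x')=\xi_i(x)$. For $i\notin B$ we have $\xi_i(x')=\xi_i(x^*)+F_i(z-z^*)-s_i\bar e_i$. Consequently,

$$L(x')\ge L(x)-\nu(z-z^*,Y-Y^*)-\sum_{i\notin B}\ell_is_i|\bar e_i| .$$

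The points $(z,Y)$ and $(z^*,Y^*)$ lie in the same cell. By (4), on good cells the right side is at least $L(x)-3b\Lambda$. It follows that $V^B_{(1-p)\epsilon}\ge\gamma-3b\Lambda$. Lemma A.1(ii) now gives

$$V^B_\epsilon\ge\gamma-(3b+12p)\Lambda\ge\gamma-16b\Lambda .\qquad∎$$

**Proof of Theorem 3.2** Write the factors as $z=(z_0,y)$ with $y\in\mathbb R^{r-1}$. For small $b>0$ set

$$a=2^{10}b,\qquad\varsigma=\sqrt{8b^3},\qquad k=\big\lfloor2/(\pi a\sqrt b)\big\rfloor,\qquad M=k^{r-1}.$$

One underlier equals $z_0$ and carries the loss $g(z_0)=\big||z_0|-1\big|$. For every $j\in[k]^{r-1}$ and every phase $\phi\in\{0,\pi/2,\pi,3\pi/2\}$ there is an underlier

$$\xi_{j\phi}=j^Ty/k+\varsigma e_{j\phi}\qquad\text{with loss}\qquad\frac a{4M}\sin(\xi_{j\phi}/a+\phi).$$

We may take $G=1+\sqrt r$. Since $k$ is of order $b^{-3/2}$,

$$h_\emptyset=\frac{\varsigma}{2G\sqrt M}=O_r\big(b^{(3r+3)/4}\big).$$

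It therefore suffices to show that $V^{[n]}_\epsilon\ge1+b$ and $V^\emptyset_\epsilon\le1+b/2$.

For the first bound, use two disjoint events and set $x=0$ outside them.

- With probability $(2+b)^{-2}\ge(1-b)/4$, let $z_0=\pm(2+b)$ with a random sign, and let all other coordinates vanish. Then $L=1+b$.
- With probability $b/4$, let $z_0=0$ and let $y/(ka)$ be uniform on $[-\pi,\pi]^{r-1}$. With $\psi_j=j^Ty/(ka)$, put $e_{j\phi}=\sqrt{2/b}\,\cos(\psi_j+\phi)$.

All means vanish and $\mathbb Ez_0^2=1$. Also $\mathbb Eyy^T\preccurlyeq I/3$. Residuals with different $j$ are orthogonal, and each $4\times4$ block of $\mathbb Eee^T$ has entries $\frac14\cos(\phi-\phi')$ and norm $1/2$. The second-moment matrix of $(y,e)$ is at most twice its block diagonal part. Since $z_0$ is orthogonal to $(y,e)$, we obtain an $[n]$-model.

On the second event, the argument of the sine is $\psi_j+\phi+\alpha\cos(\psi_j+\phi)$ with $\alpha=2^{-8}$. Summing over the four phases gives

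$$2\cos\psi_j\,\sin(\alpha\cos\psi_j)+2\sin\psi_j\,\sin(\alpha\sin\psi_j)\ge2\sin\alpha\ge\alpha .$$

Hence $L\ge1+a\alpha/4=1+b$ on that event. The two events have total probability at least $1/4$, so $V^{[n]}_\epsilon\ge1+b$.

For the second bound, consider any $\emptyset$-model and expand the sines in the residuals. The terms of order zero cancel over the phases. The terms of order one have conditional mean zero. Thus $\mathbb E[L\mid\mathcal G]\le g(z_0)+X$, where

$$X=\frac{\varsigma^2}{8aM}\sum_{j,\phi}\mathbb E[e_{j\phi}^2\mid\mathcal G],\qquad\mathbb EX\le\frac{\varsigma^2}{2a}=\frac{b^2}{256}.$$

Therefore

$$\mathbb P\{\mathbb E[L\mid\mathcal G]\ge1+b/2\}\le\mathbb P\{|z_0|\ge2+b/4\}+\mathbb P\{X\ge b/4\}\le\frac14-\frac b{32}+\frac b{64}<\frac14 .\qquad∎$$

**Proof of Theorem 4.1** (i) Choose a $B$-model and an event $T\in\mathcal G$ of probability $\epsilon$ on which $\mathbb E[L(x)\mid\mathcal G]\ge\gamma+4b\Lambda$.

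For $i\notin B$, clip $e_i$ to $[-R,R]$ and subtract the conditional mean of the result. The new residual lies in $[-2R,2R]$, has conditional mean zero, and has second moment at most 1. Clipping moves $e_i$ by at most $e_i^2/R$. Hence the conditional expected loss changes by at most

$$X=\frac2R\sum_{i\notin B}\ell_is_i\,\mathbb E[e_i^2\mid\mathcal G],\qquad\text{and}\qquad\mathbb EX\le\frac{2G}R\le2\epsilon b^2\Lambda .$$

Each of the events $\{X>2b\Lambda\}$ and $\{|u|>R\}$ has probability at most $\epsilon b$. Removing them from $T$ leaves an event $T'\in\mathcal G$ of probability at least $(1-2b)\epsilon$.

On $T'$, round every coordinate at random to an adjacent point of $\mathcal Z$, independently and without bias. Adjoin the rounded core to $\mathcal G$. The residuals outside $B$ still have conditional mean zero. Rounding changes the loss by at most $G\Delta\sqrt{r+1}\le2b\Lambda$, so the conditional expected loss on $T'$ is at least $\gamma$.

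Rounding adds at most $\epsilon\Delta^2/4\le b$ to each diagonal second moment on $T'$, and it does not change the mixed moments. Hence

$$\mathbb E[(u,1)(u,1)^T;T']\preccurlyeq(1+b)I,\qquad\mathbb E[e_i^2;T']\le1+b .$$

Let $p_u$ and $q_{iuv}$ be the probabilities of the corresponding outcomes in $T'$, multiplied by $(1-3b)\epsilon/\mathbb P(T')\le1-b$. Then (2) holds and $A_u\le0$ for all $u$.

(ii) Let $Z=\sum_up_u(u,1)(u,1)^T$, and let $\lambda$ be its largest eigenvalue. A corresponding unit eigenvector is within $b/2$ of $a/((k+1)t)$ for some integer vector $a$ occurring in (2). Hence $\sqrt\lambda\le1+b/2+(b/2)\sqrt\lambda$, which implies $(1-2b)Z\preccurlyeq I$.

The matrix $I-(1-2b)Z$ is positive semidefinite and has a positive last diagonal entry $c$. It therefore equals $c\,\mathbb E(g,1)(g,1)^T$ for a possibly degenerate Gaussian vector $g$. Define a $B$-model as follows.

- With probability $(1-2b)p_u$, the core equals $u$ and each $e_i$, $i\notin B$, has the law $q_{iu\cdot}/p_u$.
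- With probability $c$, the core equals $g$ and the other residuals vanish.

Let $\mathcal G$ be generated by the core and the choice between these two cases.

At a grid point $u$ with $p_u>0$, the conditional expected loss is $\gamma-A_u/p_u$. The points with $A_u>b\kappa Gp_u$ have total $p$-mass at most $\epsilon b$. Since $\kappa G\le2\Lambda$, the conditional expected loss is at least $\gamma-2b\Lambda$ with probability at least $(1-2b)(1-4b)\epsilon\ge(1-6b)\epsilon$. Lemma A.1(ii) gives $V^B_\epsilon\ge\gamma-74b\Lambda$. ∎

**Proof of Theorem 4.2** Write $V^B(w)=\mathrm{WFVaR}^B_\epsilon(L^w)$. Every $w\in\mathcal W$ belongs to $\mathcal W_B$ for $B=\{i:\ell_i(w)s_i>G/K\}$, and this set has at most $K$ elements. For $w\in\mathcal W_B$, inequality (1) gives $h_B^{4/(3r+9)}\le\delta/106$. Theorem 3.1 then yields

$$-\tfrac{5}{106}\,\delta\Lambda\le\mathrm{WVaR}_\epsilon(L^w)-V^B(w)\le\tfrac{48}{106}\,\delta\Lambda .\tag{5}$$

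(i) Use the set $B$ just defined. For $\gamma=L^w(0)+jb\kappa G$ with $j=0,\dots,t$, test by linear programming whether some $(p,q)\in\mathcal Q_B$ has $A_u\le0$ for all $u$. The test succeeds for $j=0$. By Theorem 4.1 and Lemma A.1(i), the largest successful $\gamma$ is within $74b\Lambda\le\delta\Lambda/2$ of $V^B(w)$. Together with (5) this gives the required accuracy.

Each program has size $((k+1)t)^{O(k+1)}N^{O(1)}$, where $k\le r+K$. If $\mathcal W=\mathcal W_\emptyset$, then $k=r$. This proves both time bounds.

(ii) If $(w,\gamma)$ is feasible in (3), then no $(p,q)\in\mathcal Q_B$ has all $A_u\le0$. Theorem 4.1(i) gives

$$V^B(w)\le\gamma+4b\Lambda .\tag{6}$$

In particular, every feasible instance of (3) is bounded and has an optimal solution.

Conversely, let $w\in\mathcal W_B$ and $\gamma=V^B(w)+75b\Lambda$. Theorem 4.1(ii) and the bilinear minimax theorem give

$$\eta<\min_{(p,q)\in\mathcal Q_B}\sum_uA_u^+=\max_{\tau\in[0,1]^{\mathcal U}}\ \min_{(p,q)\in\mathcal Q_B}\sum_u\tau_uA_u .$$

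We next bound the effect of rounding $\tau$. By Lemma A.1(i), $|\gamma-L^w(0)|\le2\Lambda$. The measure described by $(p,q)$ has mass at most $\epsilon$. After multiplication by $1-2b$, it is part of the $B$-model built in the proof of Theorem 4.1(ii). Lemma A.1(i) and the Cauchy–Schwarz inequality therefore give

$$\sum_u|A_u|\le2\epsilon\Lambda+\frac{\sqrt\epsilon\,G}{\sqrt{1-2b}}\le4\epsilon\Lambda .$$

Rounding the entries of a maximizing $\tau$ to multiples of $b^2/8$ thus costs at most $\epsilon b^2\Lambda/2\le\eta/2$. Hence $(w,\gamma)$ is feasible in one of the problems (3).

It follows that the smallest optimal value is at most $V^B(w)+75b\Lambda$. Combining this with (6) for $\hat w$, and with (5) for both portfolios, we obtain

$$\mathrm{WVaR}_\epsilon(L^{\hat w})\le\mathrm{WVaR}_\epsilon(L^w)+79b\Lambda+\tfrac{53}{106}\,\delta\Lambda\le\mathrm{WVaR}_\epsilon(L^w)+\delta\Lambda .$$

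There are at most $(n+1)^K$ sets $B$, and only $B=\emptyset$ is needed if $\mathcal W=\mathcal W_\emptyset$. For each set there are $(8t^2+1)^{|\mathcal U|}$ vectors $\tau$. This number is bounded in terms of $r$ and $\delta$. ∎

**Proof of Theorem 5.1** (i) Let $A$ be a nonnegative integer matrix with $n$ columns and all row sums equal to 4. It is NP-complete to decide whether $A\chi=0$ for some $\chi\in\{\pm1\}^n$. This is the satisfiability problem for the relation "exactly two of four". It is NP-complete by Schaefer's theorem [14], because this relation is not 0-valid, 1-valid, Horn, dual Horn, bijunctive or affine.

Compute an orthogonal rational basis $v_1,\dots,v_k$ of the row space of $A$, scaled so that $1/4\le|v_j|\le1/2$. Put $S=\sum_j|v_j|^{-2}\in[4,16n]$. Choose a rational $\varsigma>0$ of polynomial size with

$$\varsigma^2\Big(S+\frac1{2n}\Big)\le\epsilon\le\varsigma^2\Big(S+\frac1n\Big).$$

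Let $C=4n+1$. The market has one factor and the underliers $\xi_0=2kCz$ and $\xi_i=\xi_0+\varsigma e_i$ for $i\in[n]$. For integers $c$ with $1\le|c|\le2k$, define the vector $o_c=v_j$ if $|c|=2j-1$, and $o_c=-v_j$ if $|c|=2j$. Set

$$T_0=\{Cc:\ c\in\mathbb Z,\ |c|\le2k\},\qquad T_i=\{\pm1\}\cup\{Cc+(o_c)_i:\ 1\le|c|\le2k\},$$

and

$$L(\xi)=-\sum_{i=0}^n\operatorname{dist}(\xi_i,T_i).$$

We may take $G=(n+1)(2kC+1)$, which is polynomial in $n$. Write $y=(\xi_i-\xi_0)_{i\in[n]}=\varsigma e$.

Suppose that $A\chi=0$ for some $\chi\in\{\pm1\}^n$. Consider the following distribution, with $x=0$ on the remaining outcomes.

- For each $j$, with probability $\varsigma^2/|v_j|^2$, draw $c$ uniformly from $\{\pm(2j-1),\pm2j\}$ and set $\xi_0=Cc$ and $y=o_c$.
- With probability $\varsigma^2/n$, set $\xi_0=0$ and $y=\pm\chi$ with a random sign.

These events have total probability $\varsigma^2(S+1/n)\in[\epsilon,1]$, and $L=0$ on them. By symmetry, $\mathbb Ez$, $\mathbb Ee$ and $\mathbb E\,ze$ vanish. Also $|z|\le1$, and

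$$\mathbb Eee^T=\sum_j\frac{v_jv_j^T}{|v_j|^2}+\frac{\chi\chi^T}n\preccurlyeq I,$$

because $\chi$ is orthogonal to every $v_j$. Since $L\le0$, Proposition 3.1 gives $\mathrm{WVaR}_\epsilon(L)=0$.

Suppose now that no such $\chi$ exists. Define

$$Q(y)=\sum_j\frac{(v_j^Ty)^2}{|v_j|^4}+\frac{|y|^2}{16n^2}.$$

We claim that $Q(y)\ge1$ at every zero of $L$. At such a point, one of three cases occurs.

- Some $|y_i|\ge C-1=4n$. Then the last term of $Q$ is at least 1.
- We have $y=\pm v_j$ for some $j$. Then the $j$th term equals 1.
- We have $y\in\{\pm1\}^n$. Then some row $a$ of $A$ has $|a^Ty|\ge2$ and $|a|\le4$. The projection of $y$ onto the row space therefore has length at least $1/2$. Since all $|v_j|\le1/2$, the sum over $j$ is at least 1.

The function $\sqrt Q$ is a norm bounded by $5|y|$. Let $\theta=1/(400n^3)$. Every point with $L\ge-\theta$ is within $\ell_1$-distance $\theta$ of a zero of $L$, and so it satisfies $\sqrt{Q(y)}\ge1-5\sqrt n\,\theta$. For every $\mathbb P\in\mathcal P$, Markov's inequality gives

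$$\mathbb P\{L\ge-\theta\}\le\frac{\varsigma^2(S+1/(16n))}{(1-5\sqrt n\,\theta)^2}\le\epsilon\,\frac{1-1/(39n^2)}{1-1/(40n^2)}<\epsilon .$$

The second inequality uses $S+1/(2n)\le17n$. Hence $\mathrm{WVaR}_\epsilon(L)\le-\theta$. The two cases are distinguished by any accuracy $\delta<\theta/(2\Lambda)$, and $1/\delta$ can be taken polynomial in $n$.

(ii) By Håstad [10], the following problem is NP-hard. Given $M$ equations $\chi_a\chi_b\chi_c=\pm1$ in variables $\chi_a\in\{\pm1\}$, distinguish the case in which a fraction $7/8$ of them can be satisfied from the case in which no more than $5/8$ can be satisfied.

Choose a rational $\varphi\in[\sqrt{2\epsilon},2\sqrt\epsilon]$. Introduce two factors for each variable, and let $y_a$ and $y_a'$ be these factors multiplied by $\varphi$. We represent $\chi_a$ by $y_ay_a'$. Each equation then prescribes a product of six signs, and this product is determined by their sum. Hence there is a piecewise linear, $\frac12$-Lipschitz function $g$ of the sum that equals 1 on sign vectors satisfying the equation and 0 on the others.

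For each equation, whose six variables we denote by $\zeta_1,\dots,\zeta_6$, create seven underliers with $s_i=0$. They are the six variables and their sum, and they carry the loss

$$\frac1M\Big(g\Big(\sum_{l=1}^6\zeta_l\Big)-\frac12\sum_{l=1}^6\big||\zeta_l|-1\big|\Big).$$

We may take $G=6\varphi$, so that $\Lambda\le12$.

Replacing every variable by its sign does not decrease $L$. In the second case we therefore have $L\le5/8$ everywhere.

In the first case, fix an assignment $\chi$ that satisfies a fraction $7/8$ of the equations. With probability $\epsilon$, draw the $y_a$ as independent uniform signs and set $y_a'=\chi_ay_a$. Otherwise set all variables to zero. The scaled factors have mean zero and second-moment matrix at most $2\epsilon I\preccurlyeq\varphi^2I$. Proposition 3.1 gives $\mathrm{WVaR}_\epsilon(L)\ge7/8$.

An error of at most $\Lambda/100<1/8$ distinguishes the two cases. ∎
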